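# One Reduction for the Hardness of Linear Ranking for Lasso Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Amram proved that deciding whether a linear-constraint loop with partially-specified input has a linear ranking function is EXPSPACE-hard over the integers and PSPACE-hard over the rationals. We obtain both bounds from one short reduction, which even shows undecidability in both domains. The loop we construct has four update constraints in vector form, and the only imported result is the universality of counter programs. The bounds persist for terminating loops. This loop is nondeterministic, so two separate arguments recover the original bounds for deterministic integer loops and for rational loops that are deterministic on their reachable states.

## 1 Introduction

A precondition can give a loop a ranking function that it would otherwise lack. The function $x$ ranks the lasso program

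$$y=1;\quad \textit{while } x\ge 0 \textit{ do } x'=x-y,\ \ y'=y,$$

although without the stem $y=1$ the loop need not terminate. When every state is initial, the existence of a linear ranking function is decidable in polynomial time over the rationals [11] and is coNP-complete over the integers [4].

Ben-Amram [3] showed that fixing some of the initial values makes the problem PSPACE-hard over the rationals and EXPSPACE-hard over the integers. He used two reductions. The rational one simulates Boolean programs. The integer one simulates Petri nets, and its hardness comes from Lipton's recursive simulation of doubly-exponential counters [9]. Recently, Zhao, Zhao and Gan [13] proved $\Sigma^0_2$-completeness of the problem with polyhedral initial sets. Thus we do not claim undecidability as new. The aim here is a simple proof.

The simulations in [3] work to make convex constraints follow a discrete computation. We avoid that task. A counter program can be written as the iteration of a monotone map $G(\mathbf y)=\max(M\mathbf y,N\mathbf y)$, so that it halts just when one coordinate overtakes another. A linear-constraint loop can maintain an upper bound on the second coordinate and, by multiplying the matrices from the other side, a lower bound on the first. Both bounds are attainable, and this suffices to detect overtaking. The argument does not use integrality, so it covers both domains at once. It needs neither Lipton's theorem nor a mechanism for checking guessed zero tests.

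Section 3 contains the whole proof. Section 4 treats the refinements to deterministic loops. The separate problem of invariant-supported ranking functions [3, Section 5] is not considered.

## 2 Preliminaries

Inequalities and maxima of vectors are taken coordinatewise, and $\mathbf x^+=\max(\mathbf x,\mathbf 0)$. We write $\mathbf x[i]$ for a coordinate, $\mathbf e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector.

### 2.1 Loop representation

A *loop* consists of a precondition and a guard on the state $\mathbf x$, and an update relating $\mathbf x$ to the next state $\mathbf x'$. Each is a conjunction of non-strict linear inequalities with integer coefficients in binary. The variables all range over $\mathbb Z$ or all over $\mathbb Q$. The input is *partially specified* if the precondition fixes some variables to constants and leaves the others free.

A *transition* is a pair $(\mathbf x,\mathbf x')$ satisfying the guard and the update. A *computation* is a sequence of consecutive transitions starting in a state that satisfies the precondition. The states and transitions that occur in computations are *reachable*.

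### 2.2 Ranking functions

**DEFINITION 2.1.** An affine function $\rho$ with rational coefficients is a *linear ranking function* (LRF) for a loop if every reachable transition satisfies $\rho(\mathbf x)\ge0$ and $\rho(\mathbf x)-\rho(\mathbf x')\ge1$. The problems $\mathrm{LinRF}^\rho(\mathbb Z)$ and $\mathrm{LinRF}^\rho(\mathbb Q)$ ask whether a given loop has a LRF over the indicated domain.

### 2.3 Counter programs

A *counter program* has counters $c_1,c_2\in\mathbb N$ and instructions labeled $1,\dots,m$. It starts at label 1 with both counters zero, and halts on reaching label $m+1$. Instruction $k$ acts on a counter $c_{j(k)}$. It passes control to $\mathit{zero}(k)$ if that counter is zero and to $\mathit{pos}(k)$ otherwise, and replaces the counter by $(c_{j(k)}+\delta(k))^+$. It is either an *increment*, with $\delta(k)=1$ and $\mathit{zero}(k)=\mathit{pos}(k)$, or a *test-and-decrement*, with $\delta(k)=-1$.

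We use Minsky's theorem [10] in the following form.

**FACT 2.2.** *For every recursively enumerable language $K$, one can compute from a word $w$, in polynomial time, a counter program that halts if and only if $w\in K$.*

For the time bound, take a fixed multi-counter program for $K$ and prefix $O(|w|)$ instructions that load $w$ by repeated doubling. Minsky's passage to two counters replaces each instruction by a block of constant size.

## 3 Rational and Integer Loops with Preconditions

**THEOREM 3.1.** *From a counter program $P$ one can construct, in polynomial time, a loop with partially-specified input such that the following holds over both $\mathbb Z$ and $\mathbb Q$. If $P$ does not halt, a designated variable $z$ is a LRF. If $P$ halts, there is no LRF.*

We first express $P$ by two matrices, and then write down the loop.

### 3.1 Counter programs as monotone maps

**LEMMA 3.2.** *From $P$ one can construct, in polynomial time, square matrices $M,N$ of positive integers, a vector $\mathbf a$ of non-negative integers and two coordinates $0,h$ with the following property. Let*

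$$G(\mathbf y)=\max(M\mathbf y,N\mathbf y),\qquad \mathbf v_t=G^t(\mathbf a).$$

*If $P$ does not halt, then $\mathbf v_t[h]=\mathbf v_t[0]$ for all $t$. If $P$ halts, then $\mathbf v_t[h]=\mathbf v_t[0]+1$ for some $t$.*

*Proof.* Consider the following simultaneous assignments, for $i\in\{1,2\}$, $1\le k\le m$ and $1\le l\le m+1$:

$$
\begin{aligned}
c_i&:=\Big(c_i+\sum_{k:\,j(k)=i}\delta(k)\,q_k\Big)^+, &\qquad r_k&:=q_k^+,\\
q_l&:=\Big(\sum_{k:\,\mathit{zero}(k)=l}s_k+\sum_{k:\,\mathit{pos}(k)=l}(r_k-s_k)\Big)^+, & s_k&:=(q_k-c_{j(k)})^+ .
\end{aligned}
$$

Two rounds execute one instruction. Indeed, suppose that $q=\mathbf e_k$ with $k\le m$, and $r=s=\mathbf 0$. The first round updates the counter, clears $q$ and sets $r=\mathbf e_k$. It sets $s=\mathbf e_k$ if the counter was zero, and $s=\mathbf 0$ otherwise. The second round keeps the counters, clears $r$ and $s$, and puts the next label in $q$.

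The assignments have the form $\mathbf x_{t+1}=(A\mathbf x_t)^+$ for an integer matrix $A$. Let $\mathbf x_0=\mathbf a$ have $q_1=1$ and zeros elsewhere, and let $h$ be the coordinate of $q_{m+1}$. Then $\mathbf x_t[h]$ is always 0 if $P$ does not halt, and is 1 at some time if it does.

Add a coordinate $0$ with initial value zero and a zero row in $A$, so that $\mathbf x_t[0]=0$ for all $t$. Its column has no effect on the sequence, and we choose that column so that $A\mathbf 1=\mathbf 0$. Let every entry of $N$ be $1+\max_{i,j}|A_{ij}|$, and put $M=N+A$. Then

$$G(\mathbf y)=(A\mathbf y)^+ +N\mathbf y .$$

The first summand is unchanged when a multiple of $\mathbf 1$ is added to $\mathbf y$, and the second is a multiple of $\mathbf 1$. By induction, $\mathbf v_t-\mathbf x_t$ is a multiple of $\mathbf 1$. Hence $\mathbf v_t[h]-\mathbf v_t[0]=\mathbf x_t[h]$. ∎

### 3.2 The loop

The variables are a column vector $\mathbf y$, row vectors $\mathbf p,\mathbf u$ of the same dimension, and a scalar $z$.

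$$
\boxed{
\begin{array}{l}
\mathbf y=\mathbf a,\ \ \mathbf p=\mathbf e_h;\\[2pt]
\textit{while }\ (z\ge0\ \wedge\ \mathbf 0\le\mathbf u\le\mathbf p)\ \textit{ do}\\[2pt]
\qquad \mathbf y'\ge M\mathbf y,\qquad \mathbf y'\ge N\mathbf y,\\[2pt]
\qquad \mathbf p'\le \mathbf uM+(\mathbf p-\mathbf u)N,\\[2pt]
\qquad z'=z-1+\mathbf p\mathbf a-\mathbf y[0]
\end{array}}
$$

The update leaves $\mathbf u'$ free. In either domain, every state that satisfies the guard has a successor.

**LEMMA 3.3.** *A state reached after $t$ transitions satisfies $\mathbf y\ge\mathbf v_t$ and $\mathbf p\mathbf a\le\mathbf v_t[h]$. For each $t$, some integer computation of length $t$ attains both equalities and ends in a state that satisfies the guard and has $\mathbf u=\mathbf 0$.*

*Proof.* The first inequality follows by induction, since $\mathbf y'\ge G(\mathbf y)$ and $G$ is monotone. For the second, every transition and every $\mathbf w\ge\mathbf 0$ satisfy

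$$\mathbf p'\mathbf w\ \le\ \mathbf u\,M\mathbf w+(\mathbf p-\mathbf u)\,N\mathbf w\ \le\ \mathbf p\,G(\mathbf w),\tag{1}$$

because $\mathbf u$ and $\mathbf p-\mathbf u$ are non-negative. Writing $\mathbf p_i$ for the value after $i$ transitions, we obtain

$$\mathbf p_t\mathbf a=\mathbf p_t\mathbf v_0\ \le\ \mathbf p_{t-1}\mathbf v_1\ \le\ \cdots\ \le\ \mathbf p_0\mathbf v_t=\mathbf v_t[h].\tag{2}$$

To attain equality, make the following choices at time $i<t$, with $\mathbf w=\mathbf v_{t-i-1}$. Put $\mathbf u[j]=\mathbf p[j]$ if $(M\mathbf w)[j]\ge(N\mathbf w)[j]$, and $\mathbf u[j]=0$ otherwise. Take $\mathbf p'=\mathbf uM+(\mathbf p-\mathbf u)N\ge\mathbf 0$ and $\mathbf y'=G(\mathbf y)$. Then both inequalities in (1) are tight, and so is (2). At time $t$ take $\mathbf u=\mathbf 0$. A sufficiently large initial integer $z$ keeps $z\ge0$ throughout. ∎

### 3.3 Application to the LRF problem

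*Proof of Theorem 3.1.* Suppose that $P$ does not halt. By the two lemmas, a state reached at time $t$ has $\mathbf p\mathbf a\le\mathbf v_t[h]=\mathbf v_t[0]\le\mathbf y[0]$. So every reachable transition has $z\ge0$ and $z'\le z-1$, and $z$ is a LRF.

Suppose that $P$ halts. The lemmas give a reachable state $(\mathbf y,\mathbf p,\mathbf 0,z)$ that satisfies the guard and has $\mathbf p\mathbf a-\mathbf y[0]=1$. Also $\mathbf p\le\mathbf pN$, since $\mathbf p\ge\mathbf 0$ and the entries of $N$ are at least 1. Therefore $(\mathbf y',\mathbf p,\mathbf 0,z)$ is a successor of this state for every integer vector $\mathbf y'\ge G(\mathbf y)$. Each of these successors satisfies the guard, and so begins a reachable transition. A LRF $\rho$ would thus satisfy

$$0\ \le\ \rho(\mathbf y',\mathbf p,\mathbf 0,z)\ \le\ \rho(\mathbf y,\mathbf p,\mathbf 0,z)-1\qquad\text{for all integer }\mathbf y'\ge G(\mathbf y).\tag{3}$$

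The middle term stays bounded as any one coordinate of $\mathbf y'$ grows, so $\rho$ does not depend on $\mathbf y$. The second inequality now says $0\le-1$, a contradiction. ∎

**COROLLARY 3.4.** *For partially-specified input, $\mathrm{LinRF}^\rho(\mathbb Z)$ and $\mathrm{LinRF}^\rho(\mathbb Q)$ are hard for the co-recursively-enumerable languages under polynomial-time many-one reductions. In particular, both are EXPSPACE-hard, PSPACE-hard and undecidable.*

*Proof.* Combine Theorem 3.1 with Fact 2.2. ∎

Reachability in vector addition systems is recursively enumerable. So the corollary also gives its reduction to the non-existence of a LRF [3, Theorem 4.3].

### 3.4 Ranking versus termination

The next argument is a variant of a device from [3].

**COROLLARY 3.5.** *Corollary 3.4 holds even for loops that terminate.*

*Proof.* Add uninitialized variables $f,g$, the guard $f\ge0$, and the updates $f'=f+g$ and $g'=g-1$. Eventually $f$ becomes negative, so the loop terminates. If $P$ does not halt, $z$ is still a LRF.

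Suppose that $P$ halts. A LRF cannot depend on $g$, because it is non-negative at the source of an initial transition, where $g$ is arbitrary. Let $t$ be the time at which the state used in (3) is reached, and start with $f=0$, $g=t$. At time $t$ we have $g=0$, so the next transition preserves $f$. The contradiction from (3) follows as before. ∎

## 4 Deterministic Loops

The bounds in [3] are also stated for deterministic loops. We recover these refinements here, independently of Section 3. In both constructions, either $z$ is a LRF or some reachable state is its own successor. The latter excludes a ranking function of any kind.

Both results also hold for terminating loops. Add $f,g$ as in Corollary 3.5, which preserves determinism, and arrive at the repeating state with $g=0$. The next transition changes only $g$, on which a LRF cannot depend.

### 4.1 Rational loops

Over $\mathbb Q$ we require that every *reachable* state have at most one successor. This is the property that the construction in [3] has, although the definition there quantifies over all states. For example, at $A_k=X_j=\frac12$ its branch constraints allow $(T_k,F_k)$ to be either $(\frac12,0)$ or $(0,\frac12)$. We make no claim about rational loops that are deterministic at all states. The following proof uses the idea of [3], with a circuit in place of a program.

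**THEOREM 4.1.** *$\mathrm{LinRF}^\rho(\mathbb Q)$ is PSPACE-hard for loops with partially-specified input that are deterministic on their reachable states.*

*Proof.* Given a deterministic polynomial-space machine and its input, construct in polynomial time a circuit of NOR gates that maps a configuration to the next one. Let halting configurations map to themselves, and let input wire 1 indicate that the configuration is accepting.

The loop has a variable $x_i$ for each wire, initialized to its value on the initial configuration, and an uninitialized variable $z$. The guard is $z\ge0$. The update sets $z'=z-1+x_1$ and equates each primed input wire with the corresponding unprimed output wire. For each gate $k=\mathrm{NOR}(i,j)$ it requires

$$x_k'\ge0,\qquad x_k'\ge1-x_i'-x_j',\qquad x_k'\le1-x_i',\qquad x_k'\le1-x_j'.$$

On Boolean arguments these constraints force the correct value. So the loop follows the machine deterministically. If the machine does not accept, $z$ is a LRF. If it accepts, a large initial $z$ leads to a state that is its own successor. Since PSPACE is closed under complement, the theorem follows. ∎

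### 4.2 Integer loops

Here we combine the quadratic-pair zero test of Czerwiński and Orlikowski [6] (see also [8]) with the oracle variable of [5]. The required quadratic quantity is produced by a linear term common to all transitions, as in [7, 13].

**THEOREM 4.2.** *Over $\mathbb Z$, Theorem 3.1 and Corollary 3.4 hold for loops in which every integer state has at most one successor.*

*Proof.* We first build a graph whose edges add constant vectors to non-negative counters $\mathbf w=(c_1,c_2,r,b,d)$. In addition, every step adds twice the old value of $b$ to $d$. Initially $b$ is arbitrary and the other counters are zero. Write $x\to y$ for moving one unit from $x$ to $y$. Edges with no stated effect add the zero vector.

- The start vertex has a self-loop $b\to r$ and an edge to label 1 of $P$.
- An increment of a counter $c$ is an edge $r\to c$. The positive branch of a test is an edge $c\to r$.
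- The zero branch for $c$, with $\bar c$ the other counter, passes through a *chain* of four vertices. Their self-loops are, in order, $\bar c\to c$, $\ r\to\bar c$, $\ \bar c\to r$ and $c\to\bar c$, and each also decrements $d$. The edge leaving the chain decrements $r$.
- The halting label has self-loops $c_1\to r$ and $c_2\to r$, a chain for $c_1$ returning to that label, and an edge to a final vertex. The final vertex has a self-loop.

We claim that the final vertex is reachable with $d=0$ if and only if $P$ halts.

A run that leaves the start vertex with $b>0$ keeps that value, and so has $d>0$ at the final vertex. A run that leaves with $b=0$ has $d=n(n+1)$ at that moment, where $n=c_1+c_2+r$.

In a chain, the first two self-loops together are taken at most $\bar c+r=n-c$ times, evaluated on entry. The last two together are taken at most $r+\bar c=n-c$ times, evaluated just before the leaving edge. So $d$ drops by at most $2n$. Equality forces $c=0$ at both ends. It also forces $\bar c$ to be restored: the first and fourth self-loops are then taken equally often, and these counts are the old and new values of $\bar c$. Conversely, if $c=0$ on entry, exhausting each self-loop achieves $2n$.

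The leaving edge lowers $n(n+1)$ by exactly $2n$. Hence $d-n(n+1)$, measured outside chains, starts at zero and never decreases. It remains zero only if every chain performs a correct zero test. So reaching the final vertex with $d=0$ implies that $P$ halts. Conversely, if $P$ halts, start with $b$ large, empty it, and simulate $P$. Then empty $c_1,c_2$ and repeat the last chain until $n=d=0$. This proves the claim.

Number the vertices by natural numbers, with the final vertex 0. Number the edges $0,\dots,E-1$, with the final self-loop 0, and let $\Delta_e$ be the vector of edge $e$. The loop has variables $\mathbf w$, a vertex $\ell$, flags $\xi_e$, an oracle $o$, and $z$. The precondition sets $\ell$ to the start vertex and $c_1=c_2=r=d=0$. The guard is $\mathbf w\ge\mathbf 0\wedge z\ge0$, and the update is

$$
\begin{gathered}
\xi'\ge\mathbf 0,\qquad \sum_e\xi_e'=1,\qquad o=E\,o'+\sum_e e\,\xi_e',\\
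\ell=\sum_e\mathit{source}(e)\,\xi_e',\qquad \ell'=\sum_e\mathit{target}(e)\,\xi_e',\\
\mathbf w'=\mathbf w+2b\,\mathbf e_d+\sum_e\xi_e'\Delta_e\ \ge\ \mathbf 0,\qquad z'=z-\ell-d .
\end{gathered}
$$

Over $\mathbb Z$ the selected edge must be $o\bmod E$, so the loop is deterministic. If $P$ does not halt, the claim gives $\ell+d\ge1$ in every reachable state, and $z$ is a LRF. If $P$ halts, let the base-$E$ digits of $o$, least significant first, spell the run found above, and take $z$ large. The computation reaches $\ell=d=b=o=0$, and one step later it is in a state that is its own successor. ∎

## 5 Related work

The problem and the bounds reproved here are due to Ben-Amram [3]. So is the plan of using a variable that decreases unless a simulated program halts.

The closest later result is that of Zhao, Zhao and Gan [13, Theorem 56]: with a rational polyhedral initial set, the existence of a rational affine ranking function on the reachable transitions is $\Sigma^0_2$-complete. This is a finer classification than we obtain. We quote it as summarized in their introduction and have not compared its proof with ours. Their paper, and that of Karimov, Ouaknine and Worrell [7], also prove that termination from all integer states is undecidable. For this, [13] checks zero tests with four rotating clocks, while [7] combines Hilbert's tenth problem with two exponential clocks. Both constructions select edges by integer flags, so neither applies as it stands to rational loops.

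The ingredients of Section 3 have precedents. Simulating a machine by a truncated linear map is familiar from recurrent neural networks [12]. Balaji et al. [1] simulate counter programs with $\max$, $+$ and $-$, and remove subtraction by an offset, a technique they attribute to Allender et al. Lemma 3.2 is a compact matrix form of that idea. A max-plus simulation of counter machines also appears in [14]. Inequalities (1) and (2), with their equality case, are Bellman's optimality principle [2]: the map $G$ performs value iteration and $\mathbf u$ chooses a policy. The step taken here is to run the upper estimate and the policy side by side in one loop, and to let their difference drive $z$.

## 6 Concluding Remarks

All the reductions also apply to the problem of verifying a given LRF, since the candidate is always the single variable $z$.

The proof in Section 3 is short because one reachable state suffices to refute a LRF. The computation that attains the bounds of Lemma 3.3 may therefore depend on $t$, and no single computation has to simulate the program forever. This relies on a free choice of $\mathbf u$ at every step. The argument consequently says nothing about loops with an affine update, a case raised in [3].
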